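# The uniqueness threshold in the optimal control of two dimensional third grade fluids starting from rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for an incompressible third grade fluid ($\alpha_1,\beta>0$) which starts from rest in a smooth, bounded, simply connected plane domain with Navier-slip boundary conditions. The controls lie in the ball of radius $K$ of $L^2(0,T;H^1)$, and their $L^2$ cost has intensity $\lambda\ge0$. Tahraoui and Cipriano proved that the optimal solution is unique when $\lambda$ is large. We show that the infimum of the $L^2$ norms of the targets with more than one optimal state is comparable to
$$\frac{1+\lambda}{K^2}+\sqrt\lambda+\lambda,$$
with constants independent of $K>0$ and $\lambda\geq 0$. We also show that, for every $K$ and $\lambda$, there are targets with as many optimal states as we wish. For the Navier–Stokes equations, in contrast, a small $K$ gives a unique optimal state for all targets.

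**MSC:** 35Q35, 49K20, 49K40, 76A05, 76D55.

## 1. Introduction

This article is about the number of global minimizers of the tracking functional
$$J(U)=\frac12\int_0^T\|y-y_d\|_2^2\,dt+\frac\lambda2\int_0^T\|U\|_2^2\,dt,\qquad \|U\|_{L^2(0,T;H^1)}\le K. \tag{1.1}$$
Here $y_d$ is a square integrable target on $Q=D\times(0,T)$, with $D\subset\mathbb R^2$. The velocity $y$ is produced by the force $U$ through the third grade fluid equation
$$\partial_tv(y)-\nu\Delta y+(y\cdot\nabla)v(y)+\sum_jv(y)^j\nabla y^j-(\alpha_1+\alpha_2)\operatorname{div}(A^2)-\beta\operatorname{div}(|A|^2A)=U-\nabla\pi, \tag{1.2}$$
where $v(y)=y-\alpha_1\Delta y$ and $A=A(y)=\nabla y+\nabla y^T$. The fluid is initially at rest and slips along the wall.

Fluids of grade three are viscoelastic fluids of differential type. The thermodynamic restrictions on their moduli are due to Fosdick and Rajagopal [10]. With Navier-slip conditions in two dimensions, global well-posedness was obtained by Busuioc and Ratiu [8] for grade two, and by Busuioc and Iftimie [7] for grade three.

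Optimal controls and first order conditions were obtained by Arada and Cipriano [3] for grade two, and by Tahraoui and Cipriano [18] for grade three. Almeida, Chemetov and Cipriano [2] proved uniqueness of the optimal solution for grade two when the cost is intense enough, and [18, Thm. 2.6] does the same for (1.2). For a fluid starting from rest, the condition in [18] has the form
$$\lambda>C(K)\big(K+\|y_d\|_{L^2(Q)}\big), \tag{1.3}$$
where $C(K)$ comes from Gronwall's inequality with an $H^3$ bound of the state in the exponent. Kinra [12] has a recent large-cost uniqueness theorem for a boundary mixing problem of grade two. To our knowledge, no example has shown that conditions of this kind are needed for fluids of differential type.

Examples of non-uniqueness exist for other equations. Pighin [15] found targets with two minimizers for semilinear elliptic problems. Christof and Hafemeyer [9] used the convexity of weakly closed Chebyshev sets [13] to treat any non-affine, weakly continuous control-to-state map. Their theorem needs a desired control that can be chosen freely, a hypothesis which cannot be removed in general [9, Rem. 2.5] and which is not available in (1.1). It also gives no bound on the target.

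We determine, up to constants, how far (1.3) can be relaxed. Let $\rho(\lambda,K)$ be the infimum of the norms of the targets with several optimal states. We prove that
$$\rho(\lambda,K)\asymp\frac{1+\lambda}{K^2}+\sqrt\lambda+\lambda\qquad\text{for all }\lambda\ge0,\ K>0 .$$
So the linear growth of (1.3) for large targets is necessary, while its growth in $K$ can be removed altogether. Targets of norm at most $c/K^2$ need no control cost.

The finiteness of $\rho$ for small $K$ is a non-Newtonian effect. For the Navier–Stokes equations, small balls of controls generate convex sets of states, in accordance with Polyak's convexity principle [16]. For (1.2) this fails at every radius. A flow of size $K$ shifts the phase of a wave of frequency about $1/K$, and averages of differently shifted waves are not admissible states. This interaction of low and high frequencies is borrowed from the proofs of non-uniform dependence on the data by Koch and Tzvetkov [14] and by Himonas and Misiołek [11].

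Our uniqueness proof starts from an exact expansion of the cost in terms of the adjoint state, as in [1, 2, 18]. The gain comes from using the Lagrange multiplier of the $H^1$ constraint, together with a stability estimate in a norm between those of $H^2$ and $H^3$.

Section 2 contains the setting, the results we quote, and the main theorems. Section 3 gives bounds for the state and the adjoint state, and Section 4 gives the stability estimate. Uniqueness is proved in Section 5, and the examples are built in Section 6. Section 7 treats the Newtonian case.

## 2. Formulation of the problem and main results

### 2.1. The state equation

Let $D\subset\mathbb R^2$ be bounded, smooth and simply connected, with unit normal $\eta$ and unit tangent $\tau$. We complete (1.2) with
$$\operatorname{div}y=0\ \text{ in }Q,\qquad y\cdot\eta=0,\quad (A(y)\eta)\cdot\tau=0\ \text{ on }\partial D,\qquad y(0)=0. \tag{2.1}$$
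Except in Section 7, we assume
$$\nu\ge0,\qquad\alpha_1>0,\qquad\beta>0,\qquad|\alpha_1+\alpha_2|\le\sqrt{24\nu\beta}. \tag{2.2}$$
A symmetric trace-free $2\times2$ matrix satisfies $A^2=\frac12|A|^2I$. We therefore include the term with $\alpha_1+\alpha_2$ in the pressure from now on.

Put $q(u)=\operatorname{curl}v(u)$, $u^\perp=(-u_2,u_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. We have
$$(y\cdot\nabla)v(u)+\sum_jv(u)^j\nabla y^j=q(u)y^\perp+\nabla(y\cdot v(u)),\qquad\operatorname{curl}(q(u)y^\perp)=\operatorname{div}(q(u)y). \tag{2.3}$$
Hence the state satisfies
$$\partial_tq(y)+\operatorname{div}(q(y)y)=G_y:=\operatorname{curl}\big(U+\nu\Delta y+\beta\operatorname{div}(|A|^2A)\big). \tag{2.4}$$

### 2.2. Functional spaces and notations

We write $\|\cdot\|_r$ for the norm of $L^r(D)$ and $(\cdot,\cdot)$ for the product of $L^2(D)$. The norm and product of $L^2(Q)$ are $\|\cdot\|_Q$ and $(\cdot,\cdot)_Q$. Those of $L^2(0,T;H^1)$ are $[\,\cdot\,]$ and $[\cdot,\cdot]$. We abbreviate $L^r(0,T;E)$ to $L^rE$, and set $b(\phi,z,y)=(\phi\cdot\nabla z,y)$.

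Unless stated otherwise, the positive constants $c,C$ depend only on $D,T,\nu,\alpha_1,\alpha_2,\beta$. They never depend on $K$, $\lambda$ or $y_d$.

Let $H$ be the space of divergence free $L^2$ fields tangent to $\partial D$, and let
$$V=H\cap H^1,\qquad W=\{u\in V\cap H^2:(A(u)\eta)\cdot\tau=0\text{ on }\partial D\},\qquad\widetilde W=W\cap H^3 .$$
We equip $V$ with $(u,z)_V=(u,z)+\frac{\alpha_1}2(A(u),A(z))$. The Leray projector $\mathbb P$ is bounded on $L^2$ and on $H^1$.

By the regularity theory of the Stokes problem with slip [17, 8], the self-adjoint operator $\mathcal A=\mathbb Pv$ associated with $(\cdot,\cdot)_V$ is an isomorphism $W\to H$ and $\widetilde W\to V$. Thus $\|\mathcal A^{k/2}u\|_2\asymp\|u\|_{H^k}$ on $H,V,W,\widetilde W$ for $k=0,1,2,3$ respectively. Since $D$ is simply connected, $q=\operatorname{curl}\mathcal A$ is an isomorphism $W\to H^{-1}$ and $\widetilde W\to L^2$.

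We often use the Gagliardo–Nirenberg inequalities
$$\|u\|_{W^{j,r}}\le C\|u\|_2^{1-s/l}\|u\|_{H^l}^{s/l},\qquad s=j+1-\tfrac2r<l,\quad2\le r\le\infty,\quad l=2,3. \tag{2.5}$$

For $M>0$, let $S_M$ be the spectral projector of $\mathcal A$ on $[0,M^2]$. For $z\in W$ put $z^\flat=S_Mz\in\widetilde W$ and $z^\sharp=z-z^\flat$, and define
$$\|z\|_{(M)}=\|\mathcal A\min(\mathcal A^{1/2},M)z\|_2\asymp\|z^\flat\|_{H^3}+M\|z^\sharp\|_{H^2}.$$
Uniformly in $M>0$, we have $\|z\|_{(M)}\le C\min(\|z\|_{H^3},M\|z\|_{H^2})$ and
$$M^2\|z^\sharp\|_2+M\|z^\sharp\|_\infty+M^{1/2}\|z^\sharp\|_{W^{1,4}}\le C\|z^\sharp\|_{H^2}. \tag{2.6}$$

**Theorem 2.1** ([7]; see [18, Thm. 2.1, Lem. 2.2–2.4, Sect. 7.2]). *For $U\in L^2H^1$, problem (1.2), (2.1) has a unique solution $y=y_U\in L^\infty\widetilde W\cap H^1(0,T;V)$.*

*(a) Bounded sets of $L^2H^1$ give bounded sets of states in this space. If $U_n\rightharpoonup U$ in $L^2H^1$, then $y_{U_n}\to y_U$ in $L^2(Q)$.*

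*(b) The quantity $\|y\|_{L^\infty H^2}+\big\||A||\nabla A|\big\|_Q$ is bounded in terms of a bound for $\|U\|_Q$ alone.*

Testing the equation with $y$ also gives
$$\sup_t\|y(t)\|_V^2\le2\|U\|_Q\|y\|_Q,\qquad\|y\|_Q\le2T\|U\|_Q. \tag{2.7}$$

### 2.3. Control problem

We minimize $J$ over $\mathcal U_K=\{U\in L^2H^1:[U]\le K\}$. An *optimal control* is a global minimizer, and an *optimal state* is the state of an optimal control.

**Theorem 2.2** ([18, Thm. 2.5, Sect. 6 and 7.3]). *Optimal controls exist. Let $U$ be one, with state $y$. There is $p\in L^\infty W\cap H^1(0,T;V)$ with $p(T)=0$ such that, for all $\phi\in W$,*
$$\begin{aligned}&-(\partial_tp,\phi)_V+\tfrac\nu2(A(p),A(\phi))-b(\phi,p,v(y))+b(p,\phi,v(y))+b(p,y,v(\phi))-b(y,p,v(\phi))\\&\qquad+\beta\big(|A(y)|^2A(p)+2(A(y):A(p))A(y),\nabla\phi\big)=(y-y_d,\phi).\end{aligned} \tag{2.8}$$
*Moreover, $(p+\lambda U,U'-U)_Q\ge0$ for all $U'\in\mathcal U_K$.*

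Controls with the same state differ by a gradient, and they form a convex set. For $\lambda>0$, strict convexity of $\|U\|_Q^2$ therefore puts optimal controls and optimal states in one-to-one correspondence. To include $\lambda=0$ we count states, and define
$$\rho(\lambda,K)=\inf\{\|y_d\|_Q:\ y_d\in L^2(Q)\text{ has at least two optimal states}\}.$$

### 2.4. Main results

**Theorem 2.3.** *Assume (2.1) and (2.2). There are $c,C>0$ such that, for all $\lambda\ge0$ and $K>0$,*
$$c\Big(\frac{1+\lambda}{K^2}+\sqrt\lambda+\lambda\Big)\le\rho(\lambda,K)\le C\Big(\frac{1+\lambda}{K^2}+\sqrt\lambda+\lambda\Big).$$

Comparing each of $K^{-2}$, $\lambda K^{-2}$, $\sqrt\lambda$ and $\lambda$ with a given $R$ turns this into a statement about the cost intensity.

**Corollary 2.4.** *Assume (2.1) and (2.2). There are $c,C>0$ such that the following holds for all $K,R>0$ and $\lambda\geq0$.*

1. *If $K^2R\le c$, or if $\lambda\ge C\min\{K^2R,R,R^2\}$, then every target with $\|y_d\|_Q\le R$ has exactly one optimal state.*
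2. *If $K^2R\ge C$ and $\lambda\le c\min\{K^2R,R,R^2\}$, then some target with $\|y_d\|_Q\le R$ has at least two.*

For bounded $K$, any finite multiplicity is reached at the same order of magnitude.

**Theorem 2.5.** *Assume (2.1) and (2.2), and fix $n\ge1$ and $\overline K>0$. There is $C_{n,\overline K}$ such that, for all $0<K\le\overline K$ and $\lambda\ge0$, some target with*
$$\|y_d\|_Q\le C_{n,\overline K}\,\frac{1+\lambda}{K^2}$$
*has more than $2n$ optimal states.*

**Remark 2.1.**

1. In [18, Rem. 2.5], high viscosity and elasticity with a small initial velocity are mentioned as an alternative to a large $\lambda$. By Theorem 2.5, no such hypothesis gives uniqueness for all targets, even if $K$ is also small.
2. The theorem in [18] allows any initial velocity in $\widetilde W$. Our theorems concern global minimizers for a fluid initially at rest.

## 3. Estimates for the state and the adjoint state

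### 3.1. A transport estimate

**Lemma 3.1.** *Let $y\in L^\infty\widetilde W$ and $u\in L^\infty W\cap H^1(0,T;V)$ with $u(0)=0$. Suppose that*
$$\partial_tq(u)+\operatorname{div}(q(u)y)=G_1+G_2\ \text{ in }\mathcal D'(Q),\qquad G_1\in L^1L^2,\quad G_2\in L^1H^{-1}.$$
*Then $u(t)=u_1+u_2$, where $u_1\in\widetilde W$, $u_2\in W$ and*
$$\|u_1\|_{H^3}\le C\int_0^t\|G_1\|_2\,ds,\qquad\|u_2\|_{H^2}\le C\int_0^te^{\int_s^t\|\nabla y\|_\infty}\|G_2(s)\|_{H^{-1}}\,ds.$$

*Proof.* The field $y$ is Lipschitz, divergence free and tangent to $\partial D$. Its flow preserves $D$ and the Lebesgue measure. Given $\phi\in C_c^\infty(D)$, let $\phi_s$ solve $\partial_s\phi_s+y\cdot\nabla\phi_s=0$ with $\phi_t=\phi$. Then
$$\|\phi_s\|_2=\|\phi\|_2,\qquad\|\nabla\phi_s\|_2\le e^{\int_s^t\|\nabla y\|_\infty}\|\nabla\phi\|_2 .$$
The supports of the $\phi_s$ lie in a compact subset of $D$. Since $y\in L^\infty W^{2,4}$, the functions $\phi_s$ are bounded in $H^2$, and $\partial_s\phi_s$ is bounded in $H^1$. After mollification, $\phi_s$ is thus an admissible test function. As $q(u)$ is weakly continuous in $H^{-1}$, we get
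$$\langle q(u(t)),\phi\rangle=\int_0^t\langle G_1(s)+G_2(s),\phi_s\rangle\,ds .$$
This splits $q(u(t))$ into a part in $L^2$ and a part in $H^{-1}$. Apply $q^{-1}$ to each. ∎

### 3.2. The state

Since $\|\nabla A\|_4^2\le C\|A\|_\infty\|A\|_{H^2}$, we have
$$\|G_y\|_2\le C\big(\|U\|_{H^1}+(1+\|A\|_\infty^2)\|y\|_{H^3}\big). \tag{3.1}$$
Lemma 3.1 applied to (2.4), followed by Gronwall's inequality, gives
$$\|y(t)\|_{H^3}\le C[U]\,e^{C\Theta(t)},\qquad\Theta(t)=\int_0^t\|A\|_\infty^2\,ds. \tag{3.2}$$

**Lemma 3.2.** *There is $\delta_0>0$ with the following property. If $U\in\mathcal U_K$, and either $K\le1$ or $K^2\|y_U\|_Q\le\delta_0$, then $y=y_U$ satisfies*
$$\|y\|_{L^\infty H^3}+\|G_y\|_{L^1L^2}\le CK,\qquad K^2\|y\|_Q\le C. \tag{3.3}$$

*Proof.* By (3.1) and (3.2) it is enough to bound $\Theta(T)$. For $K\le1$, use Theorem 2.1(a). In the other case, as long as $\Theta(t)\le1$, (3.2) and (2.5) give
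$$\Theta(t)\le C\int_0^t(K^2\|y\|_2)^{2/3}ds\le C\delta_0^{2/3}\le\tfrac12$$
for small $\delta_0$. By continuity, $\Theta(T)\le\frac12$. ∎

### 3.3. The adjoint state and the multiplier

For an optimal control $U$, with state $y$ and adjoint state $p$, we set
$$R=\|y_d\|_Q,\quad a=\|p\|_Q,\quad P=\|p\|_{L^\infty H^2},\quad\xi=p+\lambda U,\quad\gamma=|y|+|\nabla^2y|+|A||\nabla A|.$$
From $J(U)\le J(0)$ and (2.5),
$$\|y-y_d\|_Q^2+\lambda\|U\|_Q^2\le R^2,\qquad\|y\|_Q\le2R,\qquad[p]\le C\sqrt{aP}. \tag{3.4}$$

**Lemma 3.3.** *Suppose that $\|\gamma\nabla p\|_2\le k_1(t)\|p\|_{H^2}+k_2(t)$ with nonnegative $k_1,k_2\in L^1(0,T)$. Then*
$$P\le C\Big(R+\int_0^Tk_2\,dt\Big)\exp\Big(C\int_0^T\big(\|\nabla y\|_\infty+\|A\|_\infty^2+k_1\big)dt\Big).$$

*Proof.* For smooth, compactly supported, divergence free $\phi$, the four trilinear terms of (2.8) are the action on $\phi$ of
$$-\sum_jv(y)^j\nabla p^j+\big\{v(p\cdot\nabla y)-p\cdot\nabla v(y)\big\}-\big\{v(y\cdot\nabla p)-y\cdot\nabla v(p)\big\}-y\cdot\nabla v(p).$$
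The third order derivatives cancel inside each pair of braces. What remains there is bounded by $C(|\nabla y||\nabla^2p|+|\nabla^2y||\nabla p|)$. Taking the curl and using (2.3), we find
$$-\partial_tq(p)-\operatorname{div}(q(p)y)=\operatorname{curl}(y-y_d+F),$$
$$|F|\le C(1+|\nabla y|+|A|^2)(|p|+|\nabla^2p|)+C\gamma|\nabla p|.$$
Use Lemma 3.1 backwards in time with $G_1=0$. Then apply Gronwall's inequality to $e^{\int_0^t\|\nabla y\|_\infty}\|p(t)\|_{H^2}$. ∎

**Lemma 3.4.** *There is $\mu\ge0$ with $\mu(K-[U])=0$ and $(\xi,\phi)_Q=-\mu[U,\phi]$ for all $\phi\in L^2H^1$. Moreover,*
$$\lambda[U]\le[p],\qquad[\xi]\le[p],\qquad\|\xi\|_Q^2\le\mu[U][p],\qquad\mu[U]^2\le-(p,U)_Q. \tag{3.5}$$

*Proof.* By Theorem 2.2, the functional $-(\xi,\cdot)_Q$ belongs to the normal cone of the ball $\mathcal U_K$ at $U$. This gives $\mu$.

Taking $\phi=\xi$ yields $\|\xi\|_Q^2=-\mu[U,\xi]$. Hence $[U,\xi]\le0$, which also holds for $\mu=0$ because then $\xi=0$. It follows that $[p]^2=[\xi-\lambda U]^2\ge[\xi]^2+\lambda^2[U]^2$, and the first three inequalities follow. For the last, take $\phi=U$. ∎

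## 4. A stability result

In this section, $U,U'\in\mathcal U_K$ are controls whose states $y,y'$ both satisfy (3.3). We put
$$z=y'-y,\qquad h=U'-U,\qquad g(t)=1+K^2(\|y(t)\|_2+\|y'(t)\|_2).$$
By (3.3) and (2.5),
$$\|g\|_{L^2(0,T)}\le C,\qquad\|y\|_{W^{1,\infty}}\le Cg^{1/3},\qquad\|y\|_{W^{2,4}}\le Cg^{1/6}K^{1/2}, \tag{4.1}$$
and likewise for $y'$.

### 4.1. The difference of two states

**Proposition 4.1.** *We have*
$$\|z\|_{L^\infty H^2}\le C(\|h\|_Q+K^2\|z\|_Q), \tag{4.2}$$
*and the last term can be omitted if $K\le1$. If $L\ge K$ and $M=L^2/K$, then*
$$\sup_t\|z(t)\|_{(M)}\le C([h]+L^3\|z\|_Q). \tag{4.3}$$

*Proof.* Subtracting the two equations (2.4) gives
$$\partial_tq(z)+\operatorname{div}(q(z)y)=\operatorname{curl}(h+\mathcal Lz)-\operatorname{div}(q(y')z),$$
where
$$\mathcal Lu=\nu\Delta u+\beta\operatorname{div}\big(|A(y')|^2A(u)+(A(y+y'):A(u))A(y)\big).$$
The coefficients multiplying $A(u)$ are bounded by $Cg$ in $L^\infty$. Their first derivatives are bounded by $CgK^{1/2}$ in $L^4$, and their second derivatives by $CgK$ in $L^2$. With (2.5) and Young's inequality,
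$$\begin{aligned}\|\mathcal Lu\|_2&\le Cg(\|u\|_{H^2}+K^{1/2}\|u\|_{W^{1,4}})\le Cg(\|u\|_{H^2}+K^2\|u\|_2),\\ \|\nabla\mathcal Lu\|_2&\le Cg(\|u\|_{H^3}+K^{1/2}\|u\|_{W^{2,4}}+K\|u\|_{W^{1,\infty}})\le Cg(\|u\|_{H^3}+K^3\|u\|_2).\end{aligned}$$
Also, $\|\operatorname{div}(q(y')z)\|_{H^{-1}}\le CK\|z\|_\infty$. The exponential factor in Lemma 3.1 is bounded, by (4.1).

First take $G_1=0$ in that lemma. Since $K\|z\|_\infty\le C(\|z\|_{H^2}+K^2\|z\|_2)$,
$$\|z(t)\|_{H^2}\le C\int_0^t\big(\|h\|_2+g\|z\|_{H^2}+gK^2\|z\|_2\big)ds .$$
Gronwall's inequality gives (4.2). If $K\le1$, the third term in the integral is dominated by the second.

Next take
$$G_1=\operatorname{curl}(h+\mathcal Lz^\flat),\qquad G_2=\operatorname{curl}\mathcal Lz^\sharp-\operatorname{div}(q(y')z).$$
Note that $K\le L\le M$. By (2.6), $M\|\mathcal Lz^\sharp\|_2\le Cg\|z\|_{(M)}$. By (2.5) and (2.6),
$$MK\|z\|_\infty=L^2\|z\|_\infty\le C\big(L^3\|z\|_2+\|z^\flat\|_{H^3}+L^2M^{-1}\|z^\sharp\|_{H^2}\big)\le C(L^3\|z\|_2+\|z\|_{(M)}).$$
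Therefore
$$\|z(t)\|_{(M)}\le C\int_0^t(\|G_1\|_2+M\|G_2\|_{H^{-1}})\,ds\le C\int_0^t\big(\|h\|_{H^1}+g\|z\|_{(M)}+gL^3\|z\|_2\big)ds,$$
and Gronwall's inequality gives (4.3). ∎

### 4.2. The error of linearization

Put $\Sigma(u,w)=(A(u):A(w))A(y')+2(A(y):A(u))A(w)$. Up to a gradient, $z$ solves the equation linearized at $y$ with right-hand side $h-q(z)z^\perp+\beta\operatorname{div}\Sigma(z,z)$. For $\phi\in L^2V$, define
$$\mathcal R(\phi)=\int_0^T\big\{(q(z)z^\perp,\phi)+\beta(\Sigma(z,z),\nabla\phi)\big\}dt .$$
Suppose that $U$ is optimal. Test the equation for $z$ with $p$, test (2.8) with $z$, and use $z(0)=p(T)=0$. This gives
$$(y-y_d,z)_Q=(p,h)_Q-\mathcal R(p). \tag{4.4}$$

**Proposition 4.2.** *For all $\phi\in L^2V$ and $L\ge K$,*
$$|\mathcal R(\phi)|\le C\int_0^Tg^{1/3}\|z\|_2^{1/2}\|z\|_{H^2}^{3/2}\|\phi\|_{H^1}\,dt, \tag{4.5}$$
$$|\mathcal R(\phi)|\le CL^3[\phi]\,\big(\|z\|_Q+L^{-2}\|h\|_Q\big)^2, \tag{4.6}$$
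$$|\mathcal R(\phi)|\le C\big(L^4\|\phi\|_Q+KL^2[\phi]\big)\big(\|z\|_Q+L^{-3}[h]\big)^2. \tag{4.7}$$

*Proof.* By (2.3) and integration by parts,
$$(q(z)z^\perp,\phi)=-b(z,\phi,v(z))+\alpha_1\sum_kb(\partial_k\phi,z,\partial_kz)-\alpha_1\int_{\partial D}(\phi\cdot\tau)\,\partial_\tau z\cdot\partial_\eta z\,dS .$$
The boundary conditions give $\partial_\eta z\cdot\tau=-\partial_\tau z\cdot\eta=z\cdot\partial_\tau\eta$. Expanding in the frame $(\eta,\tau)$, we get $|\partial_\tau z\cdot\partial_\eta z|\le C|z||\nabla z|$ on $\partial D$. By the trace theorem,
$$|(q(z)z^\perp,\phi)|\le C\big(\|z\|_\infty\|z\|_{H^2}+\|z\|_{W^{1,4}}^2\big)\|\phi\|_{H^1}.$$
Since also $\|\Sigma(z,z)\|_2\le Cg^{1/3}\|z\|_{W^{1,4}}^2$, (4.5) follows from (2.5). Estimate (4.6) follows from (4.5), (4.2) and Hölder's inequality in time, because $\frac16+\frac14+\frac12<1$.

For (4.7), let $M=L^2/K$ and $E_L=\|z\|_Q+L^{-3}[h]$, which we may assume positive. The function $\omega(t)=g(t)+\|z(t)\|_2/E_L$ is at least $1$ and is bounded in $L^2(0,T)$. From (4.3), (2.5) and (2.6),
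$$\|z^\flat\|_{H^3}\le CL^3E_L,\qquad\|z^\flat\|_{W^{j,r}}\le C\omega^{1-s/3}L^sE_L\quad(s=j+1-\tfrac2r<3),$$
$$\|z^\sharp\|_{H^2}\le CM^{-1}L^3E_L,\qquad\|z^\sharp\|_{W^{1,4}}\le CM^{-1}L^{5/2}E_L,$$
$$\|z\|_\infty\le C\omega^{2/3}LE_L,\qquad\|z\|_{W^{1,4}}\le C\omega^{1/2}L^{3/2}E_L .$$
We split the integrand of $\mathcal R(\phi)$ into four terms, and show that each is at most
$$C\omega L^4E_L^2\big(\|\phi\|_2+M^{-1}\|\phi\|_{H^1}\big). \tag{4.8}$$

(i) We have $|(q(z^\flat)z^\perp,\phi)|\le C\|z^\flat\|_{H^3}\|z\|_\infty\|\phi\|_2$, which is bounded by (4.8).

(ii) Both $z$ and $\phi$ are tangent to $\partial D$, so $z^\perp\cdot\phi\in H^1_0$. Hence
$$|(q(z^\sharp)z^\perp,\phi)|\le C\|z^\sharp\|_{H^2}\big(\|z\|_\infty\|\phi\|_{H^1}+\|z\|_{W^{1,4}}\|\phi\|_4\big).$$
Now use $\|\phi\|_4\le CM^{1/2}(\|\phi\|_2+M^{-1}\|\phi\|_{H^1})$ and $L\le M$.

(iii) The cubic terms containing $z^\sharp$ satisfy
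$$\|\Sigma(z^\sharp,z)+\Sigma(z^\flat,z^\sharp)\|_2\le C\omega^{1/3}\|z^\sharp\|_{W^{1,4}}\big(\|z\|_{W^{1,4}}+\|z^\flat\|_{W^{1,4}}\big)\le C\omega M^{-1}L^4E_L^2 .$$

(iv) The matrix $\Sigma(z^\flat,z^\flat)$ is a combination of $A(y')$ and $A(z^\flat)$ with scalar coefficients, and $y',z^\flat\in W$. So we can integrate by parts against $\phi$ with no boundary term. Finally,
$$\|\operatorname{div}\Sigma(z^\flat,z^\flat)\|_2\le C\big(\omega^{1/3}\|z^\flat\|_{W^{1,\infty}}\|z^\flat\|_{H^2}+\omega^{1/6}K^{1/2}\|z^\flat\|_{W^{1,8}}^2\big)\le C\omega L^4E_L^2 .$$

Integrating (4.8) in time and using $L^4/M=KL^2$ proves (4.7). ∎

## 5. Uniqueness of the optimal state

Set $K_\lambda=\max(1,\lambda^{-1/4})$, with $K_\lambda=\infty$ for $\lambda=0$. Denote by $\Xi=(1+\lambda)K^{-2}+\sqrt\lambda+\lambda$ the quantity in Theorem 2.3. For $\lambda>0$ we have $\lambda K_\lambda^2=\max(\sqrt\lambda,\lambda)$ and $\lambda K_\lambda^4=\max(1,\lambda)$. Hence
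$$\Xi\asymp\frac{1+\lambda}{K^2}\ \text{ if }K\le K_\lambda,\qquad\Xi\asymp\lambda K_\lambda^2\ \text{ if }K\ge K_\lambda. \tag{5.1}$$

### 5.1. The range $K\le K_\lambda$

**Proposition 5.1.** *There is $\delta>0$ such that the optimal state is unique whenever $K\le K_\lambda$ and $K^2R\le\delta(1+\lambda)$.*

*Proof.* If $K>1$, then $\lambda\le K^{-4}<1$, and (3.4) gives $K^2\|y\|_Q\le4\delta$ for every optimal state. For small $\delta$, Lemma 3.2 thus shows that all optimal states satisfy (3.3), whether or not $K>1$. Fix an optimal control $U$.

*Step 1. We show that*
$$P+K^2a\le CR,\qquad\mu\le(1+\lambda)K^{-6}. \tag{5.2}$$
Use Section 4 with $U'=0$ and $y'=0$. By (4.1),
$$\|\gamma\nabla p\|_2\le CgK^{1/2}\|p\|_{W^{1,4}}\le Cg(\|p\|_{H^2}+K^2\|p\|_2).$$

If $K\le1$, Lemma 3.3 with $k_2=0$ gives $P\le CR$. Then (3.5) gives $\mu K^2\le aK\le CRK$, so $\mu\le C\delta(1+\lambda)K^{-3}$. This proves (5.2).

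If $K>1$, put $B=R+K^2a$. Lemma 3.3 gives $P\le CB$, and so $[p]\le C\sqrt{aP}\le CB/K$. Here $z=-y$, and $\|y\|_2^{1/2}\|y\|_{H^2}^{3/2}\le CK\|y\|_2$. By (4.5),
$$|\mathcal R(p)|\le CKP^{1/2}\int_0^Tg^{1/3}\|y\|_2\|p\|_2^{1/2}dt\le CKR\sqrt{aP}\le CRB .$$
From (3.5) and (4.4),
$$\mu K^2\le-(p,U)_Q=(y_d-y,y)_Q+\mathcal R(p)\le CRB .$$
Using (3.5) again, $K^4\|\xi\|_Q^2\le CK^2RB^2\le C\delta B^2$. Also, $K^2\lambda\|U\|_Q\le K^2\sqrt\lambda\,R\le R$. Since $p=\xi-\lambda U$, we obtain $B\le2R+C\sqrt\delta\,B$. For small $\delta$ this gives $B\le4R$, and then $\mu\le CR^2K^{-2}\le C\delta^2K^{-6}$. Again (5.2) holds.

*Step 2. Comparison of two optimal controls.* A hat will denote division by $1+\lambda$. By (5.2) and (3.4),
$$\hat\lambda\le K^{-4},\qquad\hat\mu\le K^{-6},\qquad\hat P\le C\delta K^{-2},\qquad[\hat p]\le C\delta K^{-3}. \tag{5.3}$$
Now let $U'$ be a second optimal control. By Lemma 3.4,
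$$(\xi,h)_Q=\tfrac\mu2\big([h]^2+[U]^2-[U']^2\big)\ge\tfrac\mu2[h]^2 .$$
Together with (4.4), this yields
$$0=J(U')-J(U)\ge\tfrac12\big(\|z\|_Q^2+\lambda\|h\|_Q^2+\mu[h]^2\big)-\mathcal R(p).$$
Either $\lambda\le1$, or $K\le1$ and then $\|z\|_Q\le C\|h\|_Q$ by Proposition 4.1. In both cases,
$$E^2:=\|z\|_Q^2+\hat\lambda\|h\|_Q^2+\hat\mu[h]^2\le C\,\mathcal R(\hat p). \tag{5.4}$$

*Step 3. We show that $|\mathcal R(\hat p)|\le C\delta^{1/4}E^2$.* First, for $\phi\in L^2V$,
$$[\phi]\le C\hat\lambda[U]\quad\Longrightarrow\quad|\mathcal R(\phi)|\le C\delta^{1/4}E^2. \tag{5.5}$$
This is trivial if $\lambda=0$. Otherwise apply (4.6) with $L=\hat\lambda^{-1/4}\ge K$, and note that (3.5) and (5.3) give
$$L^3\hat\lambda[U]=(\hat\lambda[U])^{1/4}[U]^{3/4}\le[\hat p]^{1/4}K^{3/4}\le C\delta^{1/4}.$$

Next, write $\hat p=\mathbb P\hat\xi-\hat\lambda\mathbb PU$. For every $M>0$,
$$[\hat p]\le[S_M\hat p]+[\hat p-S_M\hat p]\le C\big(\hat\lambda[U]+M\|\hat\xi\|_Q+M^{-1}\hat P\big).$$
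Optimizing in $M$, we get $[\hat p]\le C\hat\lambda[U]+C(\|\hat\xi\|_Q\hat P)^{1/2}$.

If the first term is at least as large as the second, (5.5) applies to $\phi=\hat p$ and we are done. Otherwise $\xi\neq0$, so $\mu>0$, and $[\hat p]\le C(\|\hat\xi\|_Q\hat P)^{1/2}$. Combine this with $\|\hat\xi\|_Q^2\le\hat\mu K[\hat p]$, and put $L=\hat\mu^{-1/6}\ge K$. We obtain
$$\|\hat\xi\|_Q\le C(\hat\mu K)^{2/3}\hat P^{1/3}\le C\delta^{1/3}L^{-4},\qquad[\hat\xi]\le[\hat p]\le C\delta^{2/3}K^{-1}L^{-2}.$$
Then (4.7) gives $|\mathcal R(\mathbb P\hat\xi)|\le C\delta^{1/3}E^2$, while (5.5) applies to $\hat\lambda\mathbb PU$. This completes Step 3.

For small $\delta$, (5.4) now forces $E=0$. Hence $y'=y$. ∎

### 5.2. The range $K>K_\lambda$

Here we prove that the optimal controls do not reach the constraint. The Gronwall factors are handled by the logarithmic argument of Brezis and Gallouet [6], with the low frequencies cut at $K_\lambda$.

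**Proposition 5.2.** *There is $\delta>0$ such that, if $\lambda>0$ and $R\le\delta\lambda K_\lambda^2$, then for any $K$ every optimal control satisfies $[U]<K_\lambda$.*

*Proof.* Write $N=K_\lambda$ and take $\delta\le1$. We first note that
$$\|U\|_Q+N^2\|y\|_Q\le C\delta. \tag{5.6}$$
For $\lambda\le1$ this follows from (3.4), since $R\le\delta\sqrt\lambda=\delta N^{-2}$. For $\lambda>1$ we have $N=1$, and it follows from $\lambda\|U\|_Q^2\le2(y,y_d)_Q$ and (2.7). Theorem 2.1(b) and (2.7) then give
$$N\|y\|_{L^\infty H^1}+\|y\|_{L^\infty H^2}+\|\gamma\|_Q\le C. \tag{5.7}$$

Suppose, for a contradiction, that $\vartheta:=[U]/N\ge1$. Put
$$X=3+\|y\|_{L^\infty H^3}/N,\qquad\ell=\sqrt{\log X}.$$
Extend a function $f$ from $D$ to $\mathbb R^2$ by a Stein extension, and cut its Fourier transform at radius $NX$. This gives $f=f'+f''$ with
$$\|f'\|_\infty\le C(N\|f\|_2+\ell\|f\|_{H^1}),\qquad\|f''\|_4\le\frac{C\|f\|_{H^1}}{(NX)^{1/2}},\qquad\|f''\|_\infty\le\frac{C\|f\|_{H^2}}{NX}.$$
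The first bound is the Cauchy–Schwarz inequality, used separately for frequencies below $N$ and between $N$ and $NX$. We apply this splitting three times.

For $f=\nabla y$, (5.7) gives $\|\nabla y\|_\infty\le C\ell$.

For $f=|A|^2$ we have
$$\|f\|_2\le C\|y\|_{H^1}\|y\|_{H^2}\le C/N,\qquad \|f\|_{H^1}\le C(1+\|\gamma\|_2),\qquad \|f\|_{H^2}\le C\ell NX.$$
Hence $\|A\|_\infty^2\le C\ell(1+\|\gamma\|_2)$, and $\Theta(T)\le C\ell$.

For $f=\nabla p$, use $\|\gamma\|_4\le C\ell\|y\|_{H^2}^{1/2}\|y\|_{H^3}^{1/2}\le C\ell(NX)^{1/2}$ and $N\|p\|_{H^1}\le C(N^2\|p\|_2+\|p\|_{H^2})$. We get
$$\|\gamma\nabla p\|_2\le C\ell(1+\|\gamma\|_2)\|p\|_{H^2}+CN^2\|\gamma\|_2\|p\|_2 .$$

Now (3.2) and Lemma 3.3 give
$$X\le e^{C\ell}\vartheta,\qquad P\le e^{C\ell}(R+N^2a).$$
Since $e^{C\ell}\le C'X^{1/4}$, the first inequality implies $X\le C\vartheta^{4/3}$. The second then implies
$$P\le C\vartheta^{1/2}(\delta\lambda N^2+N^2a). \tag{5.8}$$

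By (3.5) and (5.6), $\mu[U]^2\le C\delta a$, and so $\|\xi\|_Q^2\le C\delta a[U]^{-1}\sqrt{aP}$. Thus
$$a\le\lambda\|U\|_Q+\|\xi\|_Q\le C\delta\lambda+Ca^{3/4}\big(\delta^2P[U]^{-2}\big)^{1/4}.$$
Young's inequality gives $N^2a\le C\delta\lambda N^2+C\delta^2\vartheta^{-2}P$. Insert this in (5.8). For small $\delta$ we obtain $P\le C\delta\vartheta^{1/2}\lambda N^2$, and then $a\le C\delta\lambda$. Finally,
$$\lambda N\vartheta=\lambda[U]\le[p]\le C\sqrt{aP}\le C\delta\lambda N\vartheta^{1/4}.$$
This is impossible for $\vartheta\ge1$ and small $\delta$. ∎

### 5.3. Proof of the lower bound in Theorem 2.3

For $K\le K_\lambda$, combine Proposition 5.1 with (5.1).

Let $K>K_\lambda$ and $R\le\delta\lambda K_\lambda^2$ with $\delta$ small. By Proposition 5.2, every minimizer over $\mathcal U_K$ lies in $\mathcal U_{K_\lambda}$, and so it also minimizes $J$ over that set. Since $K_\lambda^2R\le\delta(1+\lambda)$, Proposition 5.1 shows that all these minimizers have the same state. We conclude by (5.1). ∎

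## 6. Targets with several optimal states

### 6.1. Choice of the target

The next lemma is a quantitative form of the convex-analytic approach to Chebyshev sets [4, 13]. Its proof uses Danskin's argument for differentiating a minimum (see [5]). Put $\Phi(U)=\frac12\|y_U\|_Q^2+\frac\lambda2\|U\|_Q^2$.

**Lemma 6.1.** *Let $m$ be the average of the states of finitely many controls in $\mathcal U_K$, each satisfying $\Phi\le\overline\Phi$, where $\overline\Phi>0$. For every $d>0$ there are a target $y_d$ and a point $\bar y$ in the closed convex hull of its optimal states such that*
$$\|y_d\|_Q\le2\overline\Phi/d,\qquad\|\bar y-m\|_Q\le d .$$
*If $\bar y$ is the state of an optimal control $U$, then $\Phi(U)\le\overline\Phi$.*

*Proof.* The optimal controls for a target $f$ are those which attain
$$\mathcal V(f)=\min_{U\in\mathcal U_K}\{\Phi(U)-(f,y_U)_Q\}.$$
The function $\mathcal V$ is concave and Lipschitz, and $\mathcal V(0)=0$. Averaging over the given controls shows that $\mathcal V(f)+(f,m)_Q\le\overline\Phi$.

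Let $\sigma=d^2/(2\overline\Phi)$. The concave function
$$\Psi(f)=\mathcal V(f)+(f,m)_Q-\tfrac\sigma2\|f\|_Q^2$$
attains its maximum on $L^2(Q)$ at some $y_d$. Put $\bar y=m-\sigma y_d$. From $\Psi(y_d)\ge0$ we get $\sigma\|y_d\|_Q^2\le2\overline\Phi$, which gives both bounds.

Fix $\varphi\in L^2(Q)$, and let $U_s$ be optimal for the target $y_d+s\varphi$, where $s>0$. Then $\mathcal V(y_d+s\varphi)\ge\mathcal V(y_d)-s(\varphi,y_{U_s})_Q$. Hence
$$0\ge\Psi(y_d+s\varphi)-\Psi(y_d)\ge s(\varphi,\bar y-y_{U_s})_Q-\tfrac\sigma2s^2\|\varphi\|_Q^2 .$$
Along a sequence $s\to0$, $U_s$ converges weakly to some $U\in\mathcal U_K$. By Theorem 2.1(a) and lower semicontinuity, $U$ is optimal for $y_d$, and $(\varphi,\bar y)_Q\le(\varphi,y_U)_Q$. Since $\varphi$ is arbitrary, the Hahn–Banach theorem places $\bar y$ in the closed convex hull of the optimal states.

Finally, if $\bar y=y_U$ with $U$ optimal, then $\Phi(U)=\mathcal V(y_d)+(y_d,m)_Q-\sigma\|y_d\|_Q^2\le\overline\Phi$. ∎

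### 6.2. Waves carried at different speeds

We may assume that the disc $B_{2r_0}$ centred at $0$ lies in $D$. Fix a divergence free field $w\in C_c^\infty(B_{2r_0})$ equal to $(1,0)$ on $B_{r_0}$. Fix also $\chi\in C_c^\infty(B_{r_0}\times(0,T))$ with $\chi\ge0$ and $\chi(0,T/2)>0$. We write $f_N(x,t)=f(Nx,t)$.

The construction uses an integer $n\ge1$ and parameters
$$N\ge1,\qquad0<\varepsilon\le1,\qquad\Lambda\ge1,\qquad0<\kappa\le\Lambda,\qquad M=\Lambda/\varepsilon .$$
In this section, constants may depend on $n$ and on the cut-off functions, but not on $N,\varepsilon,\Lambda,\kappa$. For integers $|j|\le n$, define
$$\theta_j=MNx_1-\tfrac12j\Lambda t^2,\qquad\zeta_j=\frac{\kappa}{N^2M^4}\nabla^\perp(\chi_N\cos\theta_j),\qquad Y_j=\frac{j\varepsilon t}Nw_N+\zeta_j .$$
Each $Y_j$ is smooth, compactly supported in $D$, and satisfies (2.1). It is the state of the control $U_j$ obtained by inserting it in the left side of (1.2), without the term in $\alpha_1+\alpha_2$.

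**Lemma 6.2.** *There is $C_1\ge1$ such that*
$$[U_j]\le C_1N(\varepsilon+\kappa),\qquad\Phi(U_j)\le C_1\varepsilon^2(N^{-4}+\lambda).$$

*Proof.* The first term of $Y_j$ alone produces a force whose derivatives of order $k=0,1$ are bounded by $C\varepsilon N^{k+1}$.

On the support of $\zeta_j$ that term is constant in space. With $D_j=\partial_t+j\varepsilon tN^{-1}\partial_1$, the rest of $U_j$ is therefore
$$v(D_j\zeta_j)-\nu\Delta\zeta_j+\frac{j\varepsilon t}N\nabla\zeta_j^1+(\zeta_j\cdot\nabla)v(\zeta_j)+\sum_iv(\zeta_j)^i\nabla\zeta_j^i-\beta\operatorname{div}\big(|A(\zeta_j)|^2A(\zeta_j)\big).$$
Since $D_j\theta_j=0$, we have
$$|\nabla^k\zeta_j|+|\nabla^kD_j\zeta_j|\le C\kappa N^{k-1}M^{k-3},\qquad0\le k\le4 .$$
As $\kappa\le M$, the derivatives of order $k=0,1$ of this part of the force are bounded by $C\kappa N^{k+1}M^{k-1}$.

All supports have area $O(N^{-2})$, and $\kappa/M\le\varepsilon$. Hence $[U_j]\le CN(\varepsilon+\kappa)$, $\|U_j\|_Q\le C\varepsilon$ and $\|Y_j\|_Q\le C\varepsilon N^{-2}$. ∎

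Assume from now on that
$$C_1N(\varepsilon+\kappa)\le K, \tag{6.1}$$
so that all the $U_j$ are admissible. The terms with $w_N$ cancel in the average of the $Y_j$, which is $m=\frac1{2n+1}\sum_j\zeta_j$. Apply Lemma 6.1 with $d=\kappa N^{-2}M^{-3}/\Lambda$. We obtain $y_d$ and $\bar y$ with
$$\|y_d\|_Q\le\frac{C\Lambda^4}{\varepsilon\kappa}\,(N^{-2}+\lambda N^2),\qquad\|\bar y\|_Q\le C\kappa N^{-2}M^{-3}. \tag{6.2}$$

We now check that $\bar y$ contains each of the $2n+1$ waves. Let $\psi\in C_c^\infty(B_{r_0}\times(0,T))$ satisfy $\psi\ge0$ and $\psi(0,T/2)>0$, and set
$$I_j(u)=\int_Qq(u)\,\psi_N\cos\theta_j\,dx\,dt .$$
Three integrations by parts give $|I_j(u)|\le CN^2M^3\|u\|_Q$. Thus $I_j(\bar y)=I_j(m)+O(\kappa/\Lambda)$. Moreover,
$$q(\zeta_i)=-\alpha_1\kappa N^2\chi_N\cos\theta_i+O(\kappa N^2/M),$$
$$2\cos\theta_i\cos\theta_j=\cos(\theta_i+\theta_j)+\cos\big(\tfrac12(i-j)\Lambda t^2\big).$$
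When integrated against $N^2\chi_N\psi_N$, the first cosine on the right contributes $O(1/M)$, by an integration by parts in $x_1$. For $i\ne j$ the second contributes $O(1/\Lambda)$, by an integration by parts in $t$, since the supports avoid $t=0$. Consequently, for all $|j|\le n$,
$$I_j(\bar y)=-c_\psi\kappa+O(\kappa/\Lambda),\qquad c_\psi=\frac{\alpha_1}{2(2n+1)}\int_Q\chi\psi\,dx\,dt>0. \tag{6.3}$$

We shall compare (6.3) with the following consequence of (2.4). For every state $y$ and every compactly supported $\phi\in H^1(Q)$,
$$\int_Qq(y)(\partial_t\phi+y\cdot\nabla\phi)\,dx\,dt=-\int_QG_y\phi\,dx\,dt. \tag{6.4}$$

### 6.3. Proof of Theorem 2.5

In this proof, constants may also depend on $\overline K$. Take
$$N=1,\qquad\kappa=\varepsilon=\frac{\min(1,K)}{2C_1}.$$
Then (6.1) holds and $K\le C\varepsilon$. By Theorem 2.1(a), (3.1) and (3.2), the state $y$ of any $U\in\mathcal U_K$ satisfies
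$$\|y\|_{L^\infty H^3}+\|G_y\|_Q\le C\varepsilon .$$
By (2.4), $\|\partial_tq(y)\|_{L^2H^{-1}}\le C\varepsilon$, and so $\|\partial_ty\|_{L^2H^2}\le C\varepsilon$. The fields $y/\varepsilon$ are therefore uniformly bounded, uniformly Lipschitz in $x$, and uniformly $\frac12$-Hölder in $t$.

Put $s_y=y_1/(\varepsilon t)$, where $y_1$ is the first component of $y$. There is a neighbourhood $O\Subset B_{r_0}\times(0,T)$ of $(0,T/2)$ on which every $s_y$ oscillates by at most $\frac14$. It can be chosen independently of $K$, $\lambda$ and $\Lambda$. Fix $\psi$ as above with support in $O$.

For a given $y$, the inequality
$$|s_y-j|\ge\tfrac14\quad\text{on }O \tag{6.5}$$
fails for at most one integer $j$. Suppose that it holds, with $|j|\le n$. Then $f=\psi/(t(s_y-j))$ has compact support and $\|f\|_{H^1(Q)}\le C$. Since $(\partial_t+y\cdot\nabla)\theta_j=\Lambda t(s_y-j)$, the function $\phi=f\sin\theta_j$ satisfies
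$$\partial_t\phi+y\cdot\nabla\phi=\Lambda\psi\cos\theta_j+(\partial_tf+y\cdot\nabla f)\sin\theta_j .$$
From (6.4) we deduce
$$|I_j(y)|\le C\varepsilon/\Lambda. \tag{6.6}$$

Suppose that $y_d$ has at most $2n$ optimal states. Then one of the $2n+1$ indices $j$ satisfies (6.5) for all of them. By linearity, (6.6) holds on their convex hull, and in particular for $\bar y$. This contradicts (6.3) once $\Lambda$ is a large enough constant, independent of $K$ and $\lambda$.

For that $\Lambda$, (6.2) gives $\|y_d\|_Q\le C(1+\lambda)/K^2$. ∎

### 6.4. Proof of the upper bound in Theorem 2.3

For $K\le1$ the bound follows from Theorem 2.5. Let $K>1$, and take $n=1$ and $\psi=t\chi$.

Suppose that the target $y_d$ of Section 6.2 has only one optimal state. That state is then $\bar y$. Use (6.4) with $\phi=\chi_N\sin\theta_1$, for which
$$\partial_t\phi=-\Lambda\psi_N\cos\theta_1+(\partial_t\chi)_N\sin\theta_1 .$$
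The second term contributes at most $CN^2M^3\|\bar y\|_Q\le C\kappa$. For large $\Lambda$, (6.3) therefore gives
$$c\Lambda\kappa\le\Big|\int_Qq(\bar y)\,\bar y\cdot\nabla\phi\Big|+\Big|\int_QG_{\bar y}\,\phi\Big|. \tag{6.7}$$
We contradict this with two choices of the parameters.

*First choice.* Take $N=K$ and $\kappa=\varepsilon=1/(2C_1)$, so that (6.1) holds. For large $\Lambda$, (6.2) gives $K^2\|\bar y\|_Q\le\delta_0$, and Lemma 3.2 applies to $\bar y$. Since $\|\nabla\phi\|_\infty\le CKM$ and $\|\phi\|_{L^\infty L^2}\le C/K$, the right side of (6.7) is at most
$$CK\cdot K^{-2}M^{-3}\cdot KM+CK\cdot K^{-1}\le C .$$
This is a contradiction for a large constant $\Lambda$. By (6.2),
$$\rho(\lambda,K)\le C(K^{-2}+\lambda K^2)\qquad\text{for }K>1. \tag{6.8}$$

*Second choice.* Let $\lambda>0$, and take $N=K_\lambda$, $\varepsilon=1$ and $\kappa=M=\Lambda$. Then (6.1) holds provided $K\ge2C_1\Lambda K_\lambda$.

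Let $U$ be the optimal control. Since $N^{-4}\le\lambda$, the last assertion of Lemma 6.1 gives $\|U\|_Q\le C$. By Theorem 2.1(b), (6.2) and (2.5),
$$\|\bar y\|_{L^\infty H^2}\le C,\qquad\|\bar y\|_Q\le\frac C{(N\Lambda)^2},\qquad[\bar y]\le\frac C{N\Lambda},\qquad\int_Q|\nabla\bar y|^3\le\frac C{(N\Lambda)^2},$$
with $C$ independent of $\Lambda$. Pairing $H^{-1}$ with $H^1_0$, we bound the first term on the right of (6.7) by
$$C\big(N\Lambda[\bar y]+(N\Lambda)^2\|\bar y\|_Q\big)\le C .$$
After integration by parts, the second term is at most
$$\|U+\nu\Delta\bar y\|_Q\|\nabla\phi\|_Q+C\|\nabla^2\phi\|_{L^\infty(Q)}\int_Q|\nabla\bar y|^3\le C\Lambda .$$
So (6.7) reads $c\Lambda^2\le C\Lambda$, which is false for a large constant $\Lambda$. With $C_2=2C_1\Lambda$, (6.2) gives
$$\rho(\lambda,K)\le C\lambda K_\lambda^2\qquad\text{for }K\ge C_2K_\lambda. \tag{6.9}$$

For $\lambda=0$, (6.8) is the required bound. For $\lambda>0$, recall that $\lambda K_\lambda^2=\max(\sqrt\lambda,\lambda)$. Using (6.8) when $1<K<C_2K_\lambda$ and (6.9) when $K\ge C_2K_\lambda$, we obtain $\rho\le C\,\Xi$. This completes the proof of Theorem 2.3. ∎

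## 7. Comparison with Newtonian fluids

The following statement is an instance of the principle in [16]. We include its short proof to show that Theorem 2.5 has no Newtonian counterpart.

**Proposition 7.1.** *Let $\nu>0$ and $\alpha_1=\alpha_2=\beta=0$, and keep (2.1). There is $K_*>0$ such that, for $K\le K_*$ and $\lambda\ge0$, every target has at most one optimal state.*

*Proof.* Let $U,U'\in\mathcal U_K$ have states $y,y'$, and put $h=U'-U$ and $z=y'-y$. For small $K$, the standard small data estimates for the Navier–Stokes system with slip give
$$\|z\|_{L^\infty H^{k+1}}+\|z\|_{L^2H^{k+2}}\le C\|h\|_{L^2H^k},\qquad k=0,1 .$$
Hence $\|z\cdot\nabla z\|_Q\le C\|h\|_Q^2$ and $[z\cdot\nabla z]\le C[h]^2$.

The midpoint $\frac12(y+y')$ is the state of $\bar U=\frac12(U+U')-\frac14z\cdot\nabla z$. By the parallelogram identity,
$$[\bar U]\le K-\frac{[h]^2}{8K}+C[h]^2,\qquad\|\bar U\|_Q^2\le\tfrac12\big(\|U\|_Q^2+\|U'\|_Q^2\big)-\big(\tfrac14-CK\big)\|h\|_Q^2 .$$
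For small $K$, the control $\bar U$ is thus admissible, and
$$J(\bar U)\le\tfrac12\big(J(U)+J(U')\big)-\tfrac18\|z\|_Q^2 .$$
If $U$ and $U'$ are both optimal, this forces $z=0$. ∎

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, *Comput. Optim. Appl.* 65 (2016), 261–288.

[2] A. Almeida, N. V. Chemetov, F. Cipriano, On the uniqueness of the optimal control for two-dimensional second grade fluids, arXiv:2409.00537.

[3] N. Arada, F. Cipriano, Optimal control of non-stationary second grade fluids with Navier-slip boundary conditions, arXiv:1511.01134.

[4] E. Asplund, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.* 144 (1969), 235–240.

[5] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[6] H. Brezis, T. Gallouet, Nonlinear Schrödinger evolution equations, *Nonlinear Anal.* 4 (1980), 677–681.

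[7] A. V. Busuioc, D. Iftimie, A non-Newtonian fluid with Navier boundary conditions, *J. Dynam. Differential Equations* 18 (2006), 357–379.

[8] A. V. Busuioc, T. S. Ratiu, The second grade fluid and averaged Euler equations with Navier-slip boundary conditions, *Nonlinearity* 16 (2003), 1119–1149.

[9] C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

[10] R. L. Fosdick, K. R. Rajagopal, Thermodynamics and stability of fluids of third grade, *Proc. Roy. Soc. London Ser. A* 369 (1980), 351–377.

[11] A. A. Himonas, G. Misiołek, Non-uniform dependence on initial data of solutions to the Euler equations of hydrodynamics, *Comm. Math. Phys.* 296 (2010), 285–301.

[12] K. Kinra, Boundary control for optimal mixing by two-dimensional second-grade fluids, arXiv:2609.09946.

[13] V. Klee, Convexity of Chebyshev sets, *Math. Ann.* 142 (1961), 292–304.

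[14] H. Koch, N. Tzvetkov, Nonlinear wave interactions for the Benjamin–Ono equation, *Int. Math. Res. Not.* (2005), no. 30, 1833–1847.

[15] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, *J. Eur. Math. Soc.* 25 (2023), 2127–2162.

[16] B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Anal.* 9 (2001), 159–168.

[17] V. A. Solonnikov, V. E. Ščadilov, On a boundary value problem for a stationary system of Navier–Stokes equations, *Proc. Steklov Inst. Math.* 125 (1973), 186–199.

[18] Y. Tahraoui, F. Cipriano, Optimal control of two dimensional third grade fluids, arXiv:2206.15334.
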